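# A Critical Circuit Depth for Computation in Superposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing theory gives two very different prices for computing in superposition. The pairwise ANDs of $m$ sparse features can be linearly represented with polylogarithmically many neurons, while the constructions for deep circuits of width $m$ use at least $\sqrt m$. We ask how the price depends on the depth $L$ of the circuit, in the model of Hänni et al. (2024), where the feature vectors and read-offs may be adapted to the circuit.

For every fixed sparsity $s\ge2$, we show that the optimal width is
$$\tilde\Theta\big(\min\{2^{(s-1)L},\ \sqrt m\}\big)$$
for circuits and networks of polylogarithmic depth. A single hidden layer is optimal up to the critical depth $\log_2 m/(2s-2)$. The lower bound allows arbitrary real weights. For fixed depth, small error and moderately growing sparsity, the optimal width is $\tilde\Theta(s^{2^L})$. The same method shows that unused features are unavoidable: a narrow network that linearly represents a random half of the pairwise ANDs also represents almost all of the other half.

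## 1 Introduction

Mechanistic interpretability often describes a network as a circuit on sparse features, with many more features than neurons (Elhage et al., 2022). To judge such a description, it helps to know how large a circuit a network of width $d$ can hold.

Hänni et al. (2024) made this precise by asking that the outputs of a sparse boolean circuit be readable, up to error $\varepsilon$, by linear maps on the activations. They represent all pairwise ANDs (the *U-AND* circuit) with polylogarithmically many neurons. They also give a one-layer construction for shallow circuits, and a construction of width $\tilde O(m^{2/3}s^2)$ for deep ones. They suggest that about $d^2$ features is the limit for computation.

Adler and Shavit (2024) prove such a limit when all information about the circuit must be stored in the network's own weights. That argument does not apply to the model of Hänni et al., as U-AND shows. There the feature vectors and read-offs have about $md$ free entries, which is enough to describe the whole circuit.

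In this paper we ask: *how deep must a circuit be before the $d^2$ limit takes effect, and what governs the width until then?*

- In Section 2 we fix the model and state the answer.
- In Section 3 we emulate every $s$-sparse circuit with one hidden layer of width $O(2^{(s-1)L}\log m)$, for fixed $s$ and $\varepsilon$.
- In Section 4 we show that, up to logarithmic factors, no network of polylogarithmic depth does better until its width reaches $\sqrt m$.
- In Section 5 we find, up to a logarithm, the width at which a network can first avoid representing ANDs that it was not asked for.

We end with related work, consequences for interpretability, and the cases that remain open.

## 2 Background and setup

### 2.1 Notation and conventions

**Asymptotics.** Logarithms are base 2, and $\tilde O,\tilde\Theta$ hide powers of $\log m$. The error $\varepsilon\in(0,1/2)$ is fixed, and $s\ge2$.

**Sparse boolean circuits.** A circuit $\mathcal C$ of width $m$ and depth $L\ge1$ has layers $0,\dots,L$ of $m$ nodes each. Each node in a layer $t\ge1$ is an arbitrary boolean function of at most two nodes in layer $t-1$. Fan-out is unrestricted.

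We identify a boolean vector $\boldsymbol b$ with its set $S$ of active nodes. A state of a layer is *admissible* if it, and every later state that it produces, has at most $s$ active nodes. Subsets of an admissible input need not be admissible.

**Networks.** Given a feature encoding $\Phi$, a network $\mathcal M$ of depth $D$ computes
$$\vec a^{(0)}=\Phi\boldsymbol b,\qquad \vec a^{(l)}=\mathrm{ReLU}\big(W^{(l)}\vec a^{(l-1)}+w^{(l)}\big),\qquad l=1,\dots,D.$$
It has width $d$ if all these vectors have dimension at most $d$. A feature $f$ is *$\varepsilon$-linearly represented* on a set of inputs if some affine function of $\vec a^{(D)}$ differs from $f$ by less than $\varepsilon$ on each of them.

### 2.2 Emulations and their optimal width

The following is the "$\varepsilon$-precise emulation" of Hänni et al., with the failure probability made explicit.

**Definition 1.** An *$(\varepsilon,\delta)$-emulation* of $\mathcal C$ is a random triple $(\Phi,\mathcal M,\mathbf R)$, with $\mathbf R$ affine, such that for every admissible input $\boldsymbol b$,
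$$\Pr\big[\|\mathbf R(\vec a^{(D)})-\mathcal C(\boldsymbol b)\|_\infty<\varepsilon\big]\ge1-\delta .$$

Let $d^*=d^*(m,s,L)$ be the least $d$ such that every circuit of width $m$ and depth $L$ has an $(\varepsilon,m^{-4})$-emulation of width $d$ and depth at most $L\log m$.

**Theorem 1 (Width as a function of circuit depth).** *Let $m$ be large and $L\le\log^{O(1)}m$.*

1. *For fixed $s$,*
$$d^*=\tilde\Theta\big(\min\{2^{(s-1)L},\sqrt m\}\big).$$
2. *For fixed $L$, if $\varepsilon\le2^{-2^{L-1}-2}$ and $s^{2^L+2}\le\sqrt m$, then $d^*=\tilde\Theta(s^{2^L})$.*
3. *For all $s$ and $L$, with $B=\binom{2^L+s}{s}$,*
$$\frac{\min\{B^{1/48},\sqrt m\}}{\mathrm{poly}(s,\log m)}\le d^*\le\min\{B^6,\sqrt m\}\cdot\mathrm{poly}(s,\log m).$$

For example, when $s=\Theta(\log m)$, part 3 says that $d^*$ rises from $m^{0.01}$ to $m^{1/2-o(1)}$ within $O(1)$ layers of $L=\log\log m$.

The choice $\delta=m^{-4}$ matters little. Our lower bounds hold for every smaller $\delta$, and our upper bounds depend on it only through $\log(m/\delta)$. Taking $\delta<(m+1)^{-s}$ gives one deterministic network that is correct on all admissible inputs. So part 1 also holds for that notion.

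The main text gives proof sketches. Complete proofs are in Appendix A.

## 3 Emulating shallow circuits in a single layer

### 3.1 One random layer represents all small polynomials

We begin with a quantitative version of the high fan-in U-AND construction.

**Lemma 2 (Polynomial read-offs).** *Let $\lambda,\Lambda\ge1$. Consider $m$ multilinear polynomials $\sum_Tc_T\prod_{k\in T}\boldsymbol b_k$ with integer coefficients, each satisfying*
$$(1+1/\lambda)^{2s}\sum_Tc_T^2\lambda^{|T|}\le\Lambda. \tag{1}$$
*There is a random one-layer network of width $O(\Lambda\varepsilon^{-2}\log(2m/\delta))$ with linear read-offs that, on each $s$-sparse input, recover all $m$ values with error below $\varepsilon$ with probability at least $1-\delta$. Only the read-offs depend on the polynomials.*

*Proof (sketch).* A pair of neurons tests whether a random set $A$ of features is entirely inactive. The read-off weights this test by the polynomial, evaluated at the point that equals $-\lambda$ on $A$ and $1$ elsewhere. Every monomial that contains an inactive feature then has mean zero. ∎

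An output of a depth-$L$ circuit depends on at most $2^L$ inputs, which gives the following.

**Corollary 3 (A layer that ignores the circuit).** *Let $\mu=\min\{2^L,s\}$ and $\nu=\max\{2^L,s\}/\mu$. Every circuit has a one-layer $(\varepsilon,\delta)$-emulation of width $O\big((44\nu)^\mu\varepsilon^{-2}\log(2m/\delta)\big)$ in which only $\mathbf R$ depends on the circuit.*

### 3.2 Adapting the layer to the circuit saves one active feature

For fixed $s$, Corollary 3 gives width $\tilde O(2^{sL})$. Sparsity of the *intermediate* layers lets us remove a factor $2^L$.

**Theorem 4 (One-layer emulation).** *Every circuit of width $m$ and depth $L$ has a one-layer $(\varepsilon,\delta)$-emulation of width*
$$O_s\big(2^{(s-1)L}\varepsilon^{-2}\log(2m/\delta)\big).$$

*Proof (sketch).* Only the monomials of degree exactly $s$ are too numerous. These matter only when all $s$ active features influence the same output. Sparsity then leaves no room for a feature to split in two. So each follows a single path, which can be stored in its feature vector, until two features interact. An interaction determines one feature from another up to $O(s)$ choices. This leaves $O_s(2^{(s-1)L})$ configurations per output. ∎

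### 3.3 Deep networks need no more than about $\sqrt m$ neurons

The other half of the upper bound is not new in substance. Adler and Shavit (2024) prove it for ANDs and permutations at constant sparsity. We include a short proof for general gates, using standard table lookups.

**Proposition 5.** *Every circuit has a deterministic emulation of depth $O(L)$ and width $\sqrt m\cdot\mathrm{poly}(s,\log m,1/\varepsilon)$.*

## 4 Lower bounds with free feature vectors and read-offs

### 4.1 Below width $\sqrt m$, extra layers do not help

**Theorem 6 (Lower bound).** *There is $c=c(\varepsilon)>0$ with the following property. Suppose that every circuit of width $m$ and depth $L$ has an $(\varepsilon,m^{-4})$-emulation of depth $D$ and width*
$$d\le\frac{c\sqrt m}{s^2D\log m}.$$
*Then for every integer $j\ge1$:*

- *(a) $d\ge c\lfloor2^{L-1}/j\rfloor^{j}$ if $j\le s-1$;*
- *(b) $d\ge c\lfloor s/(2j)\rfloor^{j}$ if $j\le2^{L-1}$;*
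- *(c) $d\ge c\lfloor s/(2j)\rfloor^{2j}$ if $j\le2^{L-1}$ and $\varepsilon\le2^{-j-2}$.*

*Proof (sketch).* For (a), take $\sqrt m$ address features and $\sqrt m$ data features. Let each output be the parity of a random set of address–data ANDs. This hides about $m$ random bits in the circuit, although only $2\sqrt m$ feature vectors are ever used.

Whatever the read-offs are, they produce functions in the span of the last layer's activations. Up to small error, a narrow network can realize only $e^{o(m)}$ such spans, even with unbounded real weights. So the span cannot be tailored to the hidden bits. A fixed span is exponentially unlikely to approximate a random one of our parities, unless its dimension is of order $(2^{L-1}/j)^j$. One active feature is spent on the address, which is why $j\le s-1$. ∎

### 4.2 Adaptation is needed for shallow circuits, and depth for deep ones

**Corollary 7.** *Fix $s$, and consider $(\varepsilon,m^{-4})$-emulations for large $m$.*

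- *(a) Suppose $2^{sL}\le m$. If one distribution of $(\Phi,\mathcal M)$ serves all circuits of depth $L$, then $d=\Omega(2^{sL})$, whatever the network depth.*
- *(b) Some circuit of depth $O(\log m)$ requires width $\Omega(m^{1-1/s}/\log m)$ with one hidden layer.*

So for fixed $s$, Corollary 3 is optimal up to a logarithm among networks that ignore the circuit. Part (b) shows that for $s\ge3$, the one-layer bound $\tilde O(\sqrt m)$ of Hänni et al. (2024, Theorem 6) cannot be made uniform in $L$.

## 5 Narrow networks cannot avoid unused features

Hänni et al. show that a *randomly initialized* layer represents all pairwise ANDs. This leaves open whether a better choice of weights can keep the useful ANDs and discard the others. For a typical set of useful ANDs it cannot, unless there is almost one neuron per input feature.

**Theorem 8 (Unused features).** *Let $\Gamma$ contain each pair of $M$ input features independently with probability $1/2$.*

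1. *Given $s,d,D$, the following holds with probability at least $1-e^{-M}$. Take any encoding and any network of width $d$ and depth $D$ that $\varepsilon$-linearly represents the ANDs of the pairs in $\Gamma$ on all $s$-sparse inputs. Then it $(\varepsilon+1/M)$-linearly represents all but $O(sDdM\log M)$ of the $\binom M2$ pairwise ANDs on those inputs.*
2. *For every $\Gamma$, some two-layer network of width $2M+O(s^3\varepsilon^{-2}\log M)$ $\varepsilon$-linearly represents the ANDs in $\Gamma$ on all $s$-sparse inputs, while its hidden activations determine no other pairwise AND.*

*Proof (sketch).* A span that misses many ANDs is very unlikely to miss none of those in $\Gamma$, and there are few spans. For part 2, the first layer deletes every active feature that has no active neighbour in $\Gamma$. ∎

## 6 Related Work

The model and the random-subset layer are due to Hänni et al. (2024). Adler and Shavit (2024) prove an $\Omega(\sqrt{m\log m})$ bound for constant-depth networks with a bounded number of bits per parameter, and they note that uncompressed inputs and outputs escape it. Theorem 1 identifies when the exponent $1/2$ returns if the encoding and read-offs are free, and gives the correct exponent before that point.

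Bushnaq and Mendel (2024) pack many small networks into one. Garg et al. (2026) bound the dimension needed to store and linearly read sparse features. Li et al. (2026) give sharp thresholds for one layer of threshold gates reading a Gaussian code. Shi et al. (2026) survey the area. We know of no earlier lower bound in this model that grows with circuit depth.

Our proofs adapt several existing ideas.

- Lemma 2 is a random-features argument (Rahimi and Recht, 2008) whose neurons resemble the cells of a Bloom filter (Bloom, 1970).
- Counting activation patterns with the theorem of Warren (1968) follows Goldberg and Jerrum (1995) and Bartlett et al. (1998). We apply it to the projection onto the span of the activations, which removes the read-offs from the count.
- The union bound over spans is an Occam argument (Blumer et al., 1987) applied across tasks, as in Baxter (2000).
- Dimension bounds from orthogonal families appear in Barron (1993) and Kamath et al. (2020). The families behind Theorem 6(b,c) are variants of pattern matrices (Sherstov, 2011).
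- The estimate behind Theorem 6(a) is an elementary case of concentration for random tensors (Vershynin, 2020).

## 7 Discussion

### 7.1 Summary

At fixed sparsity, and up to logarithmic factors overall, each circuit layer multiplies the necessary width by $2^{s-1}$ until it reaches $\sqrt m$. Before that point one hidden layer is optimal. After it, storing the circuit in the weights of a deep network is optimal.

### 7.2 Practical Takeaways for Mechanistic Interpretability

**Feature counts.** Finding far more than $d^2$ linearly readable features in a layer is compatible with theory, even if they come from a circuit of logarithmic depth. The worst-case limit depends on depth and sparsity together.

**Probing.** In the setting of Theorem 8, no training procedure can make a narrow network represent only the ANDs it needs. A successful probe for a conjunction then says little about whether the network uses it. This is consistent with the XOR probes reported by Marks (2024), though we do not claim that it explains them.

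### 7.3 Limitations and future work

Our bounds concern worst-case boolean circuits and say nothing about learning. The lower bound weakens linearly with the network depth $D$.

When $s$ and $L$ both grow, we determine the exponent of $B$ only up to a constant, and the plateau only up to $\mathrm{poly}(s,\log m)$. For fixed $L$ and large error, we place the exponent of $s$ only between $2^{L-1}$ and $2^L$. We also do not know whether the factor $\log m$ in Theorem 4 is always necessary.

## Impact Statement

This work is mathematical. Its main practical bearing is on how much weight linear probes should receive as evidence about a model's computation.

## Appendix A. Precise statements and proofs

We write $[E]$ for the indicator of a statement $E$, and $[K]=\{1,\dots,K\}$ for an integer $K$. For integer $z$,
$$[z\ge0]=\mathrm{ReLU}(z+1)-\mathrm{ReLU}(z),$$
so an integer threshold gate costs two neurons. The three external results that we use are stated in Appendix B.

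### A.1 Polynomial read-offs

We prove Lemma 2 together with an extension needed for Theorem 4. Let $\tau$ be a partial map from $[m]$ to $[m]$, and let $\tau(S)$ be the set of values that it takes on $S$.

**Lemma 9.** *Suppose that $\tau$ is the identity, or that all the polynomials $P$ are homogeneous of degree $s$. Then Lemma 2 holds with the values $P(\tau(S))$ in place of $P(S)$.*

*Proof.* Put $q=\lambda/(1+\lambda)$. Let $A$ contain each element of $[m]$ independently with probability $1-q$. Set $y_k=-\lambda$ for $k\in A$, and $y_k=1$ otherwise. Then $\mathbb Ey_k=0$ and $\mathbb Ey_k^2=\lambda$.

Independently choose $\kappa\in\{0,\dots,s\}$ with $\Pr[\kappa\le i]=q^{s-i}$, and define the threshold gate
$$h=\Big[\sum_k\boldsymbol b_k-(s+1)\sum_{k:\,\tau(k)\in A}\boldsymbol b_k-\kappa\ge0\Big].$$
Let $|S|\le s$ and $U=\tau(S)$. Then $h=1$ exactly when $A\cap U=\emptyset$ and $\kappa\le|S|$. By independence,
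$$\mathbb E\Big[h\prod_{k\in T}y_k\Big]=q^{\,s-|S|+|U|}\,[T\subseteq U].$$
So $X=q^{-s}P(y)h$ has mean $q^{|U|-|S|}P(U)$. This equals $P(U)$ if $\tau$ is the identity. It also does in the homogeneous case, where $P(U)=0$ unless $|U|=|S|=s$.

Distinct monomials in $y$ are orthogonal, so (1) gives $\mathbb EX^2\le\Lambda$. Since $|c_T|\le c_T^2$, it also gives $|X|\le\Lambda$. By Bernstein's inequality, the average of $r$ independent copies of $X$ has error at least $\varepsilon$ with probability at most $2e^{-r\varepsilon^2/(3\Lambda)}$. Take $r=\lceil3\Lambda\varepsilon^{-2}\ln(2m/\delta)\rceil$ and a union bound over the polynomials.

The rows of $\Phi$ are the linear parts of the $r$ gates, the hidden layer has $2r$ neurons, and each average is a linear read-off. ∎

*Proof of Corollary 3.* A boolean function $F$ has the expansion
$$F(S)=\sum_{T\subseteq S}c(T),\qquad c(T)=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}F(T'). \tag{2}$$
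Here $|c(T)|\le2^{|T|}$, and $c(T)=0$ if $T$ contains a variable on which $F$ does not depend. We may discard the terms with $|T|>s$. Each output depends on at most $n=2^L$ variables.

If $n\ge s$, take $\lambda=1$. The left side of (1) is at most $16^s\sum_{i\le s}\binom ni\le(16e\nu)^\mu$. If $n<s$, take $\lambda=\nu$. The left side is at most $e^{2n}(1+4\nu)^n\le(5e^2\nu)^\mu$. Both are at most $(44\nu)^\mu$. ∎

### A.2 Proof of Theorem 4

**Paths.** For $t<L$, let $C_t$ map a state of layer $t$ to the resulting state of layer $t+1$. For a node $u$ of layer $t$, put
$$\Delta(u)=C_t(\{u\})\setminus C_t(\emptyset).$$
Every gate in $\Delta(u)$ has $u$ as an input. If $\Delta(u)$ has exactly one element, call it $\pi_t(u)$. Otherwise leave $\pi_t(u)$ undefined. Let $\tau_0$ be the identity and $\tau_{t+1}=\pi_t\circ\tau_t$. These partial maps depend only on the circuit.

For each state $U_0$ of layer $t$ with $|U_0|\le1$, select $\min\{|C_t(U_0)|,s+1\}$ gates from $C_t(U_0)$. Let $\mathrm{In}(U_0)$ be the set of their inputs, so that $|\mathrm{In}(U_0)|\le2s+2$.

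**Exceptional sets.** Fix an output $o$. Let $N_L=\{o\}$, and let $N_t$ be the set of inputs of the gates in $N_{t+1}$. Then $|N_t|\le n_t:=2^{L-t}$. Let $F_t(U)$ be the value of $o$ when layer $t$ has state $U$. It depends only on $U\cap N_t$. Let $c_t$ be its coefficients in (2).

Call an $s$-element set $T\subseteq N_t$ *exceptional* if at least one of the following holds:

1. $T$ meets $\mathrm{In}(\emptyset)$;
2. $v\in\mathrm{In}(\{u\})$ for some distinct $u,v\in T$;
3. some gate of $N_{t+1}$ has two distinct inputs in $T$.

Each of the first two conditions holds for at most $(2s+2)n_t^{s-1}$ sets, and the third for at most $n_t^{s-1}$. So there are at most $(4s+5)n_t^{s-1}$ exceptional sets.

**Lemma 10.** *Let $T\subseteq N_t$ be an admissible $s$-element set that is not exceptional. Then one of the following holds:*

- *$c_t(T)=0$, and $\pi_t(T)$ is not an $s$-element subset of $N_{t+1}$;*
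- *$\pi_t(T)$ is an admissible $s$-element set, and $c_t(T)=c_{t+1}(\pi_t(T))$.*

*Proof.* Let $U_0\subseteq T$ with $|U_0|\le1$. The gates selected from $C_t(U_0)$ have no input in $T\setminus U_0$, so they belong to $C_t(T)$. Since $|C_t(T)|\le s$, fewer than $s+1$ gates were selected. Hence all of $C_t(U_0)$ was selected.

It follows that the gates of $C_t(\emptyset)$ have no input in $T$. It also follows that $C_t(\emptyset)$ and the sets $\Delta(u)$, $u\in T$, are pairwise disjoint subsets of $C_t(T)$.

Each gate of $N_{t+1}$ has at most one input in $T$. So for every $T'\subseteq T$,
$$C_t(T')\cap N_{t+1}=\Big(C_t(\emptyset)\cup\bigcup_{u\in T'}\Delta(u)\Big)\cap N_{t+1}. \tag{3}$$

Suppose $\Delta(u)\cap N_{t+1}=\emptyset$ for some $u\in T$. By (3), $F_t(T')$ does not depend on whether $u\in T'$, so $c_t(T)=0$. Also $\pi_t(u)$ is undefined or lies outside $N_{t+1}$. This is the first alternative.

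Otherwise the $s$ disjoint sets $\Delta(u)$ are all nonempty. As $|C_t(T)|\le s$, they are singletons, $C_t(\emptyset)$ is empty, and $C_t(T)=\pi_t(T)$. So $\pi_t(T)$ is admissible and has $s$ elements. By (3), $F_t(T')=F_{t+1}(\pi_t(T'))$ for all $T'\subseteq T$. This gives the second alternative. ∎

**Telescoping.** Define $g_t$ on states of layer $t$ of size at most $s$ by $g_L=0$ and
$$g_t(U)=\begin{cases}c_t(U)&\text{if $U$ is exceptional,}\\ g_{t+1}(\pi_t(U))&\text{otherwise.}\end{cases}$$
Downward induction on $t$ gives three facts.

- $g_t$ is integer-valued and $|g_t|\le2^s$.
- $g_t(U)=0$ unless $U$ is an $s$-element subset of $N_t$. This holds because $\pi_t(u)\in N_{t+1}$ implies $u\in N_t$.
- $g_t(T)=c_t(T)$ for every admissible $s$-element set $T$. Both sides vanish if $T\not\subseteq N_t$, which covers $t=L$ since $s\ge2$. For exceptional $T$ this is the definition. For the remaining $T$ it follows from Lemma 10.

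For $t<L$, define the homogeneous polynomial
$$P_t(U)=\sum_{T\text{ exceptional in layer }t}\big(g_t(T)-g_{t+1}(\pi_t(T))\big)\,[T\subseteq U].$$
For every $U$ of size at most $s$, admissible or not, $P_t(U)=g_t(U)-g_{t+1}(\pi_t(U))$. Therefore $\sum_{t<L}P_t(\tau_t(S))=g_0(S)$. For admissible $S$, (2) becomes
$$F_0(S)=\sum_{T\subseteq S,\ |T|<s}c_0(T)+\sum_{t<L}P_t(\tau_t(S)).$$

Absorb the first sum into $P_0$, which Lemma 9 allows since $\tau_0$ is the identity. Now each $P_t$ has $O_s(n_t^{s-1})$ terms, with integer coefficients of size at most $2^{s+1}$.

For each $t$, apply Lemma 9 with the map $\tau_t$ to the polynomials $P_t$ of all $m$ outputs. Use $\lambda=1$, error $\varepsilon2^{-t/4}/7$, and failure probability $\delta2^{-t-1}$. Place the resulting layers side by side and add their read-offs. The errors sum to less than $\varepsilon$, and the failure probabilities to less than $\delta$. The total width is
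$$O_s\Big(\sum_{t<L}2^{(s-1)(L-t)}\,2^{t/2}\,\varepsilon^{-2}\big(t+\log(2m/\delta)\big)\Big)=O_s\big(2^{(s-1)L}\varepsilon^{-2}\log(2m/\delta)\big).\qquad∎$$

### A.3 Proof of Proposition 5

Call a quantity *small* if it is at most $\mathrm{poly}(s,\log m,1/\varepsilon)$. We build the network from threshold gates.

**Lookups.** Consider a table with at most $m$ entries, whose keys and values have a small number of bits. It can be queried in constant depth with $\sqrt m$ times a small number of gates, as in memorization constructions (Yun et al., 2019).

To do this, sort the keys and cut them into $O(\sqrt m)$ blocks of $O(\sqrt m)$ entries. Comparing the query with the first key of each block gives a one-hot vector for the only block that can contain it. Every bit of that block is a linear function of this vector. Compare the query with each key of the block, and return the matching value, or zero if there is none.

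**Sketches.** Choose sets $A_1,\dots,A_r\subseteq[m]$, with $r=O(s^2\log m)$, such that whenever $k\in U$ and $|U|\le s$, some $A_i\cap U$ equals $\{k\}$. Random sets of density $1/s$ work by a union bound, since each succeeds with probability at least $1/(es)$.

Let $\Psi U$ list, for each $i$, the count $|A_i\cap U|$ and the coordinatewise sum of the binary labels in $A_i\cap U$. Then $\Psi$ is a $0/1$ matrix with a small number of rows. Call slot $i$ *occupied* if its count is 1 and no earlier slot of count 1 has the same label. A small constant-depth circuit finds the occupied slots, and they list each element of $U$ exactly once.

**One circuit layer.** Let $G$ have a small number of rows and entries in $\{-1,0,1\}$. Expanding each gate gives
$$G\,C_t(\boldsymbol b)=v_\emptyset+\sum_k\boldsymbol b_kv_k+\sum_{k<\ell}\boldsymbol b_k\boldsymbol b_\ell v_{k\ell}.$$
The vectors have integer entries of size $O(m)$, and at most $m$ of the $v_{k\ell}$ are nonzero. Given $\Psi\boldsymbol b$, perform one lookup for each slot and each ordered pair of slots, and zero the result unless the slots involved are occupied. Then $G\,C_t(\boldsymbol b)$ is an affine function of the returned bits.

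Take $\Phi=\Psi$, and use $G=\Psi$ for every circuit layer but the last. For the last, use a $\pm1$ matrix $G$ with $r'=O(s^2\varepsilon^{-2}\log m)$ rows such that the off-diagonal entries of $G^\top G/r'$ are below $\varepsilon/s$ in absolute value. A random matrix has this property. Read off with $G^\top/r'$. ∎

### A.4 Narrow networks have few readable spaces

Fix a list of $Q$ inputs supported on $M$ features. Merge $\Phi$ into the first layer. Pad narrower networks with zero neurons and shallower ones with identity layers. On these inputs, a network of width $d$ and depth $D$ is then described by $w\in\mathbb R^p$, where
$$p=(M+1)d+(D-1)d(d+1).$$
Its *readable space* $V_w\subseteq\mathbb R^Q$ is the span of the constant function and the $d$ activations of the last layer. Every read-off lies in $V_w$. We write $\Pi_V$ for orthogonal projection onto $V$.

**Lemma 11.** *For $\eta\in(0,1)$ there is a set $\mathcal V$ of subspaces of dimension at most $d+1$, with*
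$$\ln|\mathcal V|=O\big(pD\log(2QdD/\eta)\big),$$
*such that every $w$ satisfies $\|\Pi_{V_w}-\Pi_V\|_{\mathrm{op}}\le\eta$ for some $V\in\mathcal V$.*

*Proof.* Fix the signs of all preactivations before layer $l$ on all $Q$ inputs. The $Qd$ preactivations of layer $l$ are then polynomials in $w$ of degree at most $l$. Applying Warren's bound layer by layer, there are at most $(8eDQd)^{pD}$ activation patterns.

Fix one pattern. On the corresponding parameters, $V_w$ is the column space of a $Q\times(d+1)$ matrix $A(w)$ of polynomials of degree at most $D$. For $\zeta>0$, put
$$G(w,\zeta)=A(A^\top A+\zeta I)^{-1}A^\top .$$
By the singular value decomposition, the entries of $G$ lie in $[-1,1]$, and $G\to\Pi_{V_w}$ as $\zeta\to0$. Choose $\zeta(w)>0$ so that each entry is within $\eta/(3Q)$ of its limit.

By Cramer's rule, $G_{xy}=u_{xy}/v$, where $v=\det(A^\top A+\zeta I)>0$. Both $u_{xy}$ and $v$ are polynomials in $(w,\zeta)$ of degree at most $2D(d+1)$.

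Let $J=\lceil3Q/\eta\rceil$. Classify $w$ by the signs, at $(w,\zeta(w))$, of the polynomials $Ju_{xy}-iv$ for all $x,y$ and all integers $|i|\le J$. By Warren's bound, the number of classes is at most
$$\big(16eD(d+1)Q^2(2J+1)\big)^{p+1}.$$

Within a class, each entry of $G$ varies by at most $1/J$. So each entry of $\Pi_{V_w}$ varies by at most $\eta/Q$, and the projection varies by at most $\eta$ in operator norm. Take one $V_w$ from each class of each pattern. ∎

We use this through the following consequence. Suppose $v$ lies in one of $V_w$ and $V$, with $\|v\|_\infty\le2$, and $v'$ is its projection onto the other. Then
$$\|v-v'\|_\infty\le2\eta\sqrt Q. \tag{4}$$

### A.5 Tables of random functions

Put $\theta=2\varepsilon+\min\{\varepsilon,\tfrac12-\varepsilon\}$, so that $2\varepsilon<\theta<1$ and $\theta\le3\varepsilon$. Put $c_0=(1-\theta)/5$.

For a finite set $Y$, give $\mathbb R^Y$ the inner product $\langle f,g\rangle=\mathbb E_{y\in Y}f(y)g(y)$. Say that $f$ is *close* to a subspace if its distance from that subspace is at most $\theta$. An indexed family $\mathcal F$ of functions $Y\to\{\pm1\}$ is *$(k,t)$-hard* if every subspace of dimension at most $k$ is close to at most an $e^{-t}$ fraction of its members.

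**Lemma 12.** *Let $\mathcal F$ be $(d+1,t)$-hard. Let $\boldsymbol b(i,y)$, for $i\in I$ and $y\in Y$, be a list of $Q\le m^3$ test inputs supported on $M$ features. Suppose that for every table $(f_i)\in\mathcal F^I$ there is a circuit such that:*

- *all test inputs are admissible;*
- *output $i$ equals $(1-f_i(y))/2$ on $\boldsymbol b(i,y)$;*
- *the circuit has an $(\varepsilon,m^{-4})$-emulation of width $d$ and depth $D$, where $dD\le m$.*

*Then $t|I|=O_\varepsilon(pD\log m)$.*

*Proof.* Apply Lemma 11 with $\eta=(\theta-2\varepsilon)/(2\sqrt Q)$. Fix a table. Since $Qm^{-4}<1$, some realization $w$ of its emulation is correct on all test inputs. Let $V\in\mathcal V$ approximate $V_w$.

Let $v_i\in V_w$ be one minus twice the $i$th read-off. Then $\|v_i\|_\infty\le2$, and $|v_i(i,y)-f_i(y)|<2\varepsilon$ for all $y$. By (4), each $f_i$ is close to the restriction of $V$ to $\{i\}\times Y$.

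For a fixed $V$, this holds simultaneously for all $i$ for at most an $e^{-t|I|}$ fraction of tables. Every table is covered by some $V$, so $|\mathcal V|\ge e^{t|I|}$. ∎

We use three families, with integer parameters $j,K\ge1$. Let $Z$ be a list of at most $2K$ strings in $\{0,1\}^K$ whose coordinates are uniform and pairwise independent. To obtain it, evaluate $K$ distinct nonzero linear forms at all points of $\mathbb F_2^{\lceil\log(K+1)\rceil}$.

- **Family A.** The domain is $[K]^j$, and $f_\sigma(y)=\prod_{i\le j}\sigma_{i,y_i}$ for $\sigma\in\{\pm1\}^{j\times K}$. Put $N=K^j$.
- **Family B.** The domain consists of the pairs $(x,y)$ with $x\in Z^j$ and $y$ the all-ones array in $\{0,1\}^{j\times K}$. The functions are $f_{u,v}(x,y)=(-1)^{\sum_ix_{i,u_i}y_{i,v_i}}$ for $u,v\in[K]^j$. Put $N=K^j$.
- **Family C.** The functions are given by the same formula as in B, on the domain $Z^j\times Z^j$. Put $N=K^{2j}$.

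**Lemma 13.** *Family A is $\big(c_0N,\ (1-\theta)^4K/(128j)\big)$-hard. Family B is $(c_0N,\ln2)$-hard. So is Family C if $\varepsilon\le2^{-j-2}$.*

*Proof.* Let $\dim V\le c_0N$.

*Family A.* For uniform $\sigma$ we have $\mathbb Ef_\sigma(y)f_\sigma(y')=[y=y']$, so $\mathbb E\|\Pi_Vf_\sigma\|^2=\dim V/N$. Since $\mathrm{dist}(f_\sigma,V)\le1$,
$$\mathbb E\,\mathrm{dist}(f_\sigma,V)\ge\mathbb E\,\mathrm{dist}(f_\sigma,V)^2\ge1-c_0\ge(1+\theta)/2 .$$
We may assume that some $f_\sigma$ is close to $V$. Let $\rho(\sigma)$ be the Hamming distance from $\sigma$ to the set of such sign arrays. Changing one sign changes $f_\sigma$ on a $1/K$ fraction of its domain. Hence
$$\mathrm{dist}(f_\sigma,V)\le\theta+2\sqrt{\rho(\sigma)/K}.$$
By Jensen's inequality, $\mathbb E\rho\ge(1-\theta)^2K/16$. McDiarmid's inequality now gives
$$\Pr[\rho=0]\le e^{-2(\mathbb E\rho)^2/(jK)}\le e^{-(1-\theta)^4K/(128j)}.$$

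*Family B.* Here $f_{u,v}$ depends only on $u$, and the $N$ resulting functions are orthonormal. Their squared projections onto $V$ sum to at most $\dim V$. So at most $\dim V/(1-\theta^2)\le N/2$ of them are close to $V$.

*Family C.* The $N$ functions $\chi_{u,v}=(-1)^{\sum_i(x_{i,u_i}+y_{i,v_i})}$ are orthonormal. Let $\Pi$ project onto their span. For bits $a,b$,
$$(-1)^{ab}=\tfrac12\big(1+(-1)^a+(-1)^b-(-1)^{a+b}\big).$$
The $2j$ blocks are independent and the bits within a block are pairwise independent. So $\Pi f_{u,v}=(-\tfrac12)^j\chi_{u,v}$.

If $f_{u,v}$ is close to $V$, then $\chi_{u,v}$ is within $2^j\theta\le3/4$ of $\Pi V$. As in B, this holds for at most $\frac{16}7\dim V\le N/2$ pairs $(u,v)$. ∎

### A.6 Proofs of Theorem 6 and Corollary 7

*Proof of Theorem 6.* Use Families A, B and C for (a), (b) and (c) respectively, with $K$ equal to the floor in the statement. Suppose that $d<cN$.

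Let $k=\lceil(d+1)/c_0\rceil\le3d/c_0$. For small $c$ we have $k\le N$, $sk\le\sqrt m$ and $dD\le\sqrt m$. Decrease $j$ as far as possible while keeping $N\ge k$, and then replace $K$ by $\min\{K,k\}$. Now
$$2\le K\le k,\qquad k\le N\le k^2\le m .$$
Indeed, $N\le k^2$ follows from the minimality of $j$ if $j\ge2$, and from $K\le k$ if $j=1$. Lemma 13 thus applies in dimension $d+1$.

In each case we construct a circuit whose first layer consists of ANDs. Each output is the XOR of its own disjoint set of at most $2^{L-1}$ of these ANDs, computed by a binary tree. We pad with copy gates and zero gates. The number of active nodes cannot increase after the first layer.

*Case (a).* Take $\lfloor\sqrt m\rfloor$ address features and $\lfloor\sqrt m/(jK)\rfloor\ge1$ groups of data features. The features in each group are indexed by $[j]\times[K]$. Let $I$ be the set of address–group pairs.

Suppose the table assigns $f_\sigma$ to a pair. Its output is the XOR, over all $(i,u)$ with $\sigma_{i,u}=-1$, of the AND of the address with data feature $(i,u)$ of the group. There are at most $jK\le2^{L-1}$ ANDs per output, and at most $m$ in total.

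The test input for this pair and $y\in[K]^j$ activates the address and the $j$ data features $(i,y_i)$. It has $j+1\le s$ active features and activates at most $j$ ANDs, so it is admissible. The output is $(1-f_\sigma(y))/2$. We have $Q\le m^2$ and
$$t|I|\ge\frac{(1-\theta)^4K}{128j}\cdot\frac m{4jK}=\Omega_\varepsilon(m/s^2).$$

*Cases (b) and (c).* Take $\lfloor\sqrt m/s\rfloor$ left groups and as many right groups, each with $jK\le s/2$ features. Let $I$ be the set of left–right pairs of groups. If the table assigns $f_{u,v}$ to a pair, its output is $\bigoplus_i(x_{i,u_i}\wedge y_{i,v_i})$, where $x$ and $y$ are the states of the two groups. There are $j|I|\le m$ ANDs.

A test input sets these two groups to a point $(x,y)$ of the domain, and all other features to zero. It has at most $2jK\le s$ active features and activates at most $j$ ANDs, so it is admissible. As $2K\le K^2$, the domain has at most $N^2$ points. Hence $Q\le m^3$, and $t|I|=\Omega(m/s^2)$.

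*Conclusion.* In every case the test inputs use at most $2\sqrt m$ features. So $p\le3\sqrt m\,d+2Dd^2\le5\sqrt m\,d$, and Lemma 12 gives
$$m/s^2=O_\varepsilon(\sqrt m\,dD\log m).$$
For small enough $c$, this contradicts the hypothesis on $d$. ∎

*Proof of Corollary 7.* (a) We may assume $2^L\ge s$. Use Family A with $j=s$ and $K=\lfloor2^L/s\rfloor$, on a single group with no address. Each $(1-f_\sigma)/2$ is computed by one XOR tree, and all $K^s\le m$ test inputs are admissible.

For each $\sigma$, the readable space is close to $f_\sigma$ with probability at least $1-m^{-3}$. The distribution of this space does not depend on $\sigma$. So some realization is close to a $1-m^{-3}$ fraction of the family. For large $m$, Lemma 13 forces $d+1>c_0K^s$.

(b) Take $s$ blocks of $r=\lfloor m^{1/s}\rfloor$ features, and let the test inputs activate one feature per block. In $s-1$ layers, compute the ANDs of all $r^s$ such tuples, adding one block at a time and copying the remaining blocks. Let $I$ be the first block, and let $Y$ be the product of the others.

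Use Family A with $j=1$ and $K=r^{s-1}$. Output $i$ is the XOR of the ANDs of the tuples $(i,y)$ with $f_i(y)=-1$. The depth is $O(\log m)$, and all test inputs are admissible. Either $d+1>c_0K$, or Lemma 12 applies with $D=1$ and $p=(sr+1)d$, giving $rK=O(rd\log m)$. In both cases $d=\Omega(K/\log m)$. ∎

### A.7 Proof of Theorem 1

The allowed network depth is polylogarithmic. So either $d^*\ge\sqrt m/(s^2\log^{O(1)}m)$, or conclusions (a)–(c) of Theorem 6 hold for $d^*$. In the first case all three lower bounds follow at once, so for the lower bounds we may assume the second.

*Part 1.* The upper bound is Theorem 4 together with Proposition 5. For the lower bound, use (a) with $j=s-1$. If the floor there vanishes, then $2^{(s-1)L}=O_s(1)$ and there is nothing to prove.

*Part 2.* The upper bound is Corollary 3. For the lower bound, use (c) with $j=2^{L-1}$. If the floor vanishes, then $s=O_L(1)$.

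*Part 3.* With $\mu,\nu$ as in Corollary 3,
$$(1+\nu)^\mu\le B\le(e(1+\nu))^\mu\le(1+\nu)^{3\mu}.$$
Since $44\nu\le(1+\nu)^6$, Corollary 3 and Proposition 5 give the upper bound.

For the lower bound, take $j=\max\{1,\lfloor\mu/4\rfloor\}$. Use (a) if $2^L\ge s$, and (b) otherwise. Both give $d^*\ge cK^j$ with $K=\lfloor\mu\nu/(2j)\rfloor$. If $\mu\ge4$, then $j\ge\mu/8$ and $K\ge\lfloor2\nu\rfloor\ge\sqrt{1+\nu}$. If $\mu\in\{2,3\}$, then $K\ge\lfloor\nu\rfloor\ge(1+\nu)/4$. In both cases,
$$K^j\ge\tfrac14(1+\nu)^{\mu/16}\ge\tfrac14B^{1/48}.\qquad∎$$

### A.8 Proof of Theorem 8

*Part 1.* We may assume $dD\le M$, since otherwise the claim is trivial. Then $p\le4Md$. Apply Lemma 11 to all $Q\le(M+1)^s$ sparse inputs, with $\eta=1/(4M\sqrt Q)$. This gives $|\mathcal V|\le e^H$ for some $H=O(sDdM\log M)$, and we may take $H\ge M$.

Call a pair *bad* for $V\in\mathcal V$ if no element of $V$ approximates its AND with uniform error below $\varepsilon+1/(2M)$. If $V$ has more than $3H$ bad pairs, then $\Gamma$ avoids them all with probability at most $2^{-3H}\le e^{-2H}$. So with probability at least $1-e^{-H}$, every $V$ with no bad pair in $\Gamma$ has at most $3H$ bad pairs.

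Now let $w$ represent the ANDs in $\Gamma$, and let $V$ approximate $V_w$. By (4), no pair in $\Gamma$ is bad for $V$, so $V$ has at most $3H$ bad pairs. By (4) again, $V_w$ approximates the AND of every other pair with uniform error below $\varepsilon+1/M$.

*Part 2.* Let $\Phi$ be the identity. The first layer uses $2M$ neurons to compute
$$\boldsymbol b'_k=\Big[s\boldsymbol b_k+\sum_{\ell:\,\{k,\ell\}\in\Gamma}\boldsymbol b_\ell-(s+1)\ge0\Big].$$
On $s$-sparse inputs, $\boldsymbol b'_k=1$ exactly when $k$ is active and has an active neighbour. So $\boldsymbol b'$ is $s$-sparse, and $\boldsymbol b'_k\boldsymbol b'_\ell=\boldsymbol b_k\boldsymbol b_\ell$ for $\{k,\ell\}\in\Gamma$.

For the second layer, apply Lemma 2 to these monomials in $\boldsymbol b'$, with $\lambda=s$, $\Lambda=e^2s^2$ and $\delta=\frac12(M+1)^{-s}$. Fix a realization that is correct on all $s$-sparse inputs.

If $\{k,\ell\}\notin\Gamma$, then every first-layer neuron is zero both on the input $\{k,\ell\}$ and on the empty input. So no function of the hidden activations recovers $\boldsymbol b_k\wedge\boldsymbol b_\ell$. ∎

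## Appendix B. Counting and statistical tools

**Warren's bound** (Warren, 1968, in the form given by Goldberg and Jerrum, 1995). A list of $n\ge p$ real polynomials in $p$ variables, of degree at most $\ell$ with $\ell\ge1$, takes at most $(8e\ell n/p)^p$ sign patterns in $\{-,0,+\}^n$. Repeating each polynomial $p$ times gives the bound $(8e\ell n)^p$ for every $n\ge1$. This is the version used above.

**Bernstein's inequality** (see Boucheron et al., 2013). Let $X_1,\dots,X_r$ be independent and identically distributed, with variance at most $v$ and $|X_i-\mathbb EX_i|\le a$. Their average differs from its mean by at least $\varepsilon$ with probability at most
$$2\exp\Big(-\frac{r\varepsilon^2}{2v+2a\varepsilon/3}\Big).$$

**McDiarmid's inequality** (see Boucheron et al., 2013). Let $\rho$ be a function of $n$ independent variables that changes by at most 1 when one variable changes. Then $\Pr[\rho\le\mathbb E\rho-a]\le e^{-2a^2/n}$ for every $a\ge0$.
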